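\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}{Definition}

\newcommand{\w}{{\omega}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mQ}{\mathcal{Q}}

\begin{document}

\title{On the Key Size and the Capacity of Secure Network Coding in Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Secure network coding protects a multicast message from an eavesdropper who reads any $r$ channels. Its basic performance measures are the information rate and the size of the random key. In a directed acyclic network with the key generated at the source, both optima depend only on $r$ and the minimum cut $C$. We study undirected networks of unit-capacity channels, where a tap reveals both directions. Codes may be nonlinear and interactive, and every node may generate a key. We show that for $C/2\le r<C$ both optima are governed by the \emph{ring number} $\ell$. This is the length of the longest cycle around which the network can be laid out with the source or a sink at every position and at most $r$ channels passing between neighboring positions. In this range, the minimum key per message symbol lies between $\ell-1$ and $O(r^9\ell)$, and the secrecy capacity lies between $\Omega(1/(r^9\ell))$ and $r/(\ell-1)$. Together with the easier range $r<C/2$, this determines both quantities for every such network, up to a factor depending only on $r$. For $r=1$ we find the exact region of information and key rates, also under imperfect security. For even $C$ and every $r<C$, we find the exact worst-case secrecy capacity for a given number of sinks.
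\end{abstract}
\begin{IEEEkeywords}
Secure network coding, undirected networks, rate of the key, secrecy capacity, ring number
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{C}{oding} at intermediate nodes lets a source multicast over a directed network at the rate $C$ of the smallest cut between the source and a sink \cite{ACLY}, and linear codes reach this rate \cite{LYC}. Cai and Yeung \cite{CY} added an eavesdropper who reads an unknown set of at most $r$ unit-capacity channels. The number $r$ is called the \emph{security-level}. For acyclic networks with the key generated at the source, they proved that the secrecy capacity is $C-r$, and that $r/(C-r)$ key symbols per message symbol are necessary and sufficient. Their code can be viewed as a network form of the coset code of Ozarow and Wyner \cite{OW,ESS}.

Randomness is costly, so it matters what the size of the key depends on. Guang, Lu and Fu \cite{GLF} showed that a scalar linear code needs $r$ key symbols however small its positive information rate is. They concluded that the key is dictated by the security constraint alone. In both \cite{CY} and \cite{GLF}, the number of sinks and the shape of the network beyond its minimum cut play no role. Other versions of the directed problem are much less understood. Bounds on the key for arbitrary wiretap sets were studied in \cite{ChY,ChT}. If intermediate nodes may generate keys, finding the secrecy capacity is as hard as the multiple-unicast problem, already for $r=1$ \cite{HHLK}.

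Many physical links carry traffic in both directions, and a tap on such a link reveals both. The natural model is then an undirected network. Without secrecy, its multicast capacity $\chi$ is the value of a linear program and lies between $C/2$ and $C$ \cite{LLL06,LLL09}. With secrecy, earlier work has treated feasibility for one sink \cite{Jain}, a curious node in combination networks \cite{MFPD}, one-shot comparisons with key relay \cite{Ando}, and the round complexity of secure broadcast \cite{HPY,FP,GKP}. For the rates, two general schemes follow from \cite{CY}. One can orient the network and obtain the rate $\chi-r$, which may give nothing once $r>C/2$. Or one can serve the $\tau$ sinks in turn, which works for all $r<C$ but divides the rate by $\tau$ and multiplies the key by $\tau$. The cut bounds show no such loss. We know of no earlier result that decides on which networks the loss is real.

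This paper answers that question for unit-capacity channels, zero-error decoding and perfect security. We allow arbitrary block codes with a fixed transmission schedule and independent keys at all nodes.
\begin{itemize}
\item For $C/2\le r<C$, both the minimum key per message symbol and the reciprocal of the secrecy capacity equal a combinatorial parameter, the ring number, up to a factor polynomial in $r$ (Theorem \ref{thm_main}). Thus, for fixed $r$, long narrow rings are the only cause of a large key or a small capacity.
\item For $r=1$, the secrecy capacity is exactly $\chi-1$, and the minimum key per message symbol is exactly $1/(\chi-1)$ (Theorem \ref{thm_one}). So the undirected counterpart of the problem in \cite{HHLK} is solved by a linear program.
\item For even $C$, we determine the smallest secrecy capacity among networks with $\tau$ sinks (Theorem \ref{thm_worst}). For $r\ge C/2$ it is attained by serving the sinks in turn.
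\end{itemize}

The main work is the construction for Theorem \ref{thm_main}, which repairs a tree that has been tapped once. It uses Karger's observation that a tree from a packing meets a small edge set only a few times \cite{Karger}, the locking theorem of Karzanov and Lomonosov (see \cite{FKS}), and Jaeger's argument for covering a graph by three cotrees \cite{Jaeger}. The converses adapt a chain-rule argument of Csisz\'ar and Narayan \cite{CN}. They are related to Chan's connection between key agreement and undirected networks \cite{Chan}, and, for three nodes, to an inequality for interactive protocols in \cite{DPP}.

\section{Main Results}

Let $G=(V,E)$ be a connected undirected graph, with parallel edges allowed. Its edges are called \emph{channels}. There is a source $s$ and a set of $\tau\ge1$ other nodes called sinks. The source and the sinks are the \emph{terminals}. Let $C$ be the least number of channels whose removal separates two terminals. We assume $1\le r<C$ throughout, and we fix a prime power $q$. A \emph{Steiner tree} is a tree that contains all terminals and has only terminals as leaves.

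\begin{defn}[\textbf{Secure Code}]
The source holds a uniform message $M$ with $H(M)>0$, and each node $v$ holds a finite-valued key $K_v$. These variables are mutually independent. A code of length $n$ is a finite sequence of transmissions whose senders, channels and alphabets are fixed in advance, such that:
\begin{enumerate}
\item each transmission is a function of what its sender holds or has received earlier;
\item on each channel, the alphabet sizes of all transmissions, in both directions, have product at most $q^n$;
\item each sink recovers $M$ from its key and the transmissions it receives.
\end{enumerate}
Let $Y_e$ consist of all transmissions on $e$, and let $Y_A=(Y_e:e\in A)$. The code has security-level $r$ if $I(M;Y_A)=0$ whenever $|A|\le r$.
\end{defn}

A \emph{forwarding code} is one in which only the source has a key, the source encodes linearly, and the other nodes only copy symbols.

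\begin{defn}
Put $K=(K_v:v\in V)$. The information rate and the rate of the key are
$$\w=\frac{H(M)}{n\log q},\qquad r_K=\frac{H(K)}{n\log q}.$$
Over all codes of security-level $r$, let $\w^*=\sup\w$ be the secrecy capacity, and let $\rho^*=\inf r_K/\w$ be the optimal key ratio.
\end{defn}

\begin{defn}[\textbf{Ring Number}]
For $k\ge2$, take a cycle of length $k$, and call its vertices \emph{positions} and its edges \emph{gaps}. For $k=2$ there are two parallel gaps. A \emph{$k$-ring layout} places each node of $G$ at a position, with at least one terminal at every position, and routes each channel along a walk on the cycle between the positions of its ends. Let $A_i$ be the set of channels routed through gap $i$. The \emph{width} is $\max_i|A_i|$. The ring number $\ell$ is the largest $k$ for which a layout of width at most $r$ exists, and $\ell=1$ if there is none.
\end{defn}

Note that $\ell\le\tau+1$, and that $\ell\ge2$ exactly when $r\ge C/2$.

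\subsection{General Security-Level Case}

\begin{thm}\label{thm_main}
There is an absolute constant $c$ such that the following holds for every network $G$.
\begin{enumerate}
\item If $r<C/2$, then
$$\frac{r}{C-r}\le\rho^*\le\frac{r}{C/2-r},\qquad \frac C2-r\le\w^*\le C-r.$$
\item If $C/2\le r<C$, then
$$\ell-1\le\rho^*\le c\,r^9\ell,\qquad \frac1{c\,r^9\ell}\le\w^*\le\frac r{\ell-1}.$$
\end{enumerate}
In each case, a single forwarding code attains both the upper bound on $\rho^*$ and the lower bound on $\w^*$.
\end{thm}

Part 1) follows from standard arguments, and its bounds differ by a factor of at most $2(r+1)$. Part 2) is our main result. We treat achievability first. Coset coding \cite{OW} reduces it to a question about trees.

\begin{lemma}\label{lem_tree}
Let $\delta,\beta\in(0,1]$ be rational. Suppose that a random Steiner tree contains each channel with probability at most $\beta$, and avoids each set of at most $r$ channels with probability at least $\delta$. Then some forwarding code of security-level $r$ has $\w=\delta/\beta$ and $r_K/\w=(1-\delta)/\delta$.
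\end{lemma}
\begin{IEEEproof}
The hypotheses are rational linear inequalities in the distribution. So we may take it uniform on a list of $N$ trees, with $\delta N$ and $\beta N$ integers. Let $Q$ be an $N\times\delta N$ Vandermonde matrix over $\mathbb F_{q^m}$, where $q^m\ge N$. The source picks a row vector $X$ uniformly subject to $XQ=M$, which takes $(1-\delta)N$ key symbols. It sends the $j$th entry along the $j$th tree, so length $n=\beta Nm$ suffices. The vector $X$ is uniform, the eavesdropper misses at least $\delta N$ entries, and any $\delta N$ rows of $Q$ are independent. Hence $M$ is uniform given her observation.
\end{IEEEproof}

Consider a nonnegative weighting of the channels in which every cut separating two terminals has weight at least $1$. For any nonnegative costs, some Steiner tree costs at most $2-2/(\tau+1)$ times as much as this weighting \cite{GW}. Taking the constant weighting $1/C$ and applying the minimax theorem, we get a random Steiner tree $F$ with
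\begin{align}\label{eq_pack}
\Pr(e\in F)\le\beta_0\triangleq\frac{2\tau}{(\tau+1)C}<\frac2C\qquad\text{for all }e\in E.
\end{align}
If $r<C/2$, Lemma \ref{lem_tree} with $\beta=2/C$ and $\delta=1-2r/C$ gives the achievability in part 1). In part 2), the expected number of tapped channels in $F$ is still below $2$. We therefore fix a Steiner tree $F$ and show how to avoid a wiretap set that meets it once. We first organize the channels outside $F$ into detours.

Root $F$ at $s$, and let $G'$ be $G$ without the channels of $F$. For $e\in F$, let $D_e$ be the set of nodes of $F$ below $e$. Let $d(U)$ count the channels of $G'$ that leave $U$. Among the sets $U\subseteq V$ with $U\cap V(F)=D_e$ that minimize $d(U)$, let $U_e$ be a smallest one. Both
$$d(U_e\cap U_f)+d(U_e\cup U_f)\quad\text{and}\quad d(U_e\setminus U_f)+d(U_f\setminus U_e)$$
are at most $d(U_e)+d(U_f)$. Hence $D_e\subseteq D_f$ implies $U_e\subseteq U_f$, and $D_e\cap D_f=\emptyset$ implies $U_e\cap U_f=\emptyset$. So $V$ splits into \emph{cells} $R_x$, $x\in V(F)$, with
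$$R_x\cap V(F)=\{x\},\qquad U_e=\bigcup_{x\in D_e}R_x.$$

We may assume that every channel of $G'$ lies within a cell or joins two cells that are adjacent in $F$. Otherwise, subdivide it and put the new nodes in the cells along the path of $F$. This keeps $C$ unchanged and keeps each $U_e$ a minimizer. It does not increase $\ell$, because the routes of the pieces can be concatenated. Moreover, a Steiner tree that avoids one piece of a channel avoids all its pieces.

Let $G''$ be $G'$ with each channel replaced by two parallel copies. For $e=xy\in F$, the edges of $G''$ between $R_x$ and $R_y$ are the \emph{strands over $e$}. Denote their set by $S_e$. These are exactly the edges of $G''$ that leave $U_e$. Both sides of $F-e$ contain terminals, so
\begin{align}\label{eq_strands}
|S_e|\ge2(C-1)\ge2r.
\end{align}

A \emph{switch} at $x\in V(F)$ is a family of edge-disjoint trails in $G''[R_x]$, possibly of length zero, with three properties:
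\begin{itemize}
\item each of the two ends of a trail is either \emph{attached} to a strand incident with that end node, or is \emph{free} and located at $x$;
\item each strand incident with $R_x$ is attached to exactly one end;
\item no trail is attached to two strands over the same channel of $F$.
\end{itemize}
The switch \emph{joins} two strands if they are attached to the same trail. Two switches suffice to record the connectivity of a cell, in the following sense.

\begin{lemma}\label{lem_switch}
At each $x\in V(F)$ there are switches $\sigma_x^0,\sigma_x^1$ with the following property. Let $L$ be a set of strands incident with $R_x$ such that both switches join every strand of $L$ to a strand of $L$. Then any component of $G''[R_x]$ that is incident with a strand of $L$ does not contain $x$ and is incident with no strand outside $L$.
\end{lemma}
\begin{IEEEproof}
We use the laminar case of the locking theorem \cite{FKS}. Suppose that a graph has even degrees, $X$ is a set of its nodes, and $\mathcal D$ is a family of subsets of $X$ that are pairwise nested or disjoint. Then there are edge-disjoint paths with ends in $X$ such that, for each $D\in\mathcal D$, the number of paths with exactly one end in $D$ equals the minimum size of a cut separating $D$ from $X\setminus D$.

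Apply this to $G''$, $X=V(F)$ and the sets $D_e$. For each $e$, exactly $|S_e|$ paths have exactly one end in $D_e$. Thus every strand over $e$ is used, and no path uses two of them. The portions of these paths in $R_x$ therefore form a switch. Add a trail of length zero at $x$ with two free ends.

The unused edges of $G''[R_x]$ have even degree at every node other than $x$, and hence also at $x$. So they split into cycles. Repeatedly splice an unused cycle into a trail that it meets. When this stops, the trails cover every edge of each component that contains a trail. Call this switch $\sigma_x^0$.

Start with $\sigma_x^1=\sigma_x^0$. Each switch defines a perfect matching on the same set of ends. The union of the two matchings splits into alternating cycles, where a common pair counts as a cycle. Suppose that two trails of $\sigma_x^1$, with ends $a,b$ and $a',b'$, share a node but belong to different alternating cycles. Cut them at that node and reconnect them either as $aa',bb'$ or as $ab',ba'$. At least one choice gives a switch. Indeed, if $a$ and $a'$ are attached over the same channel of $F$, then neither $b$ nor $b'$ is attached over that channel, so the second choice works. The same holds if $b$ and $b'$ are attached over the same channel. Otherwise the first choice works. Either choice merges the two alternating cycles, so this process terminates.

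At the end, trails of $\sigma_x^1$ in different alternating cycles share no node. Since they cover all edges of their components, all ends in a component lie on one alternating cycle. If one of these ends is attached to a strand of $L$, then all of them are. In particular, the component has no free end, so it does not contain $x$.
\end{IEEEproof}

Now choose $\sigma_x^0$ or $\sigma_x^1$ by an independent fair coin at each $x$, and glue the trails along the strands. Each resulting trail that contains a strand is called a \emph{link}. A link moves from cell to cell without backtracking in the tree $F$. It therefore has two free ends, and it uses one strand over each channel on the path of $F$ between them. We call this path its \emph{span}. In every outcome, the links are edge-disjoint in $G''$ and each strand lies on exactly one link.

Define the \emph{weight} $w(P)$ of a possible link $P$ as the probability that it occurs. By (\ref{eq_strands}), the links whose spans contain a given $e\in F$ have total weight at least $2r$. The links that use a given channel of $G'$ have total weight at most $2$.

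Let $J$ be a path in $F$. A channel $e\in J$ is \emph{thin in $J$} if the links whose spans contain $e$ but not all of $J$ have total weight at most $2r-1$. Two channels of $F$ are \emph{equivalent} if their removals from $F$ split the terminals in the same way. For distinct channels $e,e'$, this means that the component of $F-\{e,e'\}$ between them has no terminal. The next lemma is where the ring number enters.

\begin{lemma}\label{lem_thin}
A path $J$ in $F$ has at most $256r^5\ell$ pairwise inequivalent thin channels.
\end{lemma}
\begin{IEEEproof}
Suppose that $e_1,\dots,e_m$ are such channels, listed from left to right along $J$, and that $m>256r^5\ell$. Shortening $J$ preserves thinness, so let $e_1$ and $e_m$ be its end channels. For a strand $f$ over a channel of $J$, let $g(f)$ be the probability that the span of the link through $f$ contains $e_1$. Thinness gives
\begin{align}
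\sum_{f\in S_{e_i}}(1-g(f))&\le2r-1\qquad(1\le i\le m),\label{eq_thin1}\\
|S_{e_1}|-\sum_{f\in S_{e_m}}g(f)&\le2r-1.\label{eq_thin2}
\end{align}
By (\ref{eq_thin1}), at most $2r-1$ strands over each $e_i$ have $g<1/(2r)$.

Put $\Phi(e)=\sum_{f\in S_e}g(f)^2$. Since $\Phi(e_1)=|S_{e_1}|$, adding (\ref{eq_thin2}) and (\ref{eq_thin1}) for $i=m$, and using $g-g^2\le1-g$, yields
\begin{align}\label{eq_total}
\Phi(e_1)-\Phi(e_m)<4r.
\end{align}

Let $x$ be an inner node of $J$, with the channel $e$ on its left and $e'$ on its right. For $f'\in S_{e'}$ and $j\in\{0,1\}$, put $g_j(f')=g(f)$ if $\sigma_x^j$ joins $f'$ to some $f\in S_e$, and put $g_j(f')=0$ otherwise. The event defining $g(f)$ for $f\in S_e$ depends only on coins to the left of $x$. Hence $g(f')=(g_0(f')+g_1(f'))/2$. Let $N_j$ be the set of strands in $S_e$ that $\sigma_x^j$ does not join to a strand in $S_{e'}$. Expanding the squares gives
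\begin{align}\label{eq_drop}
\Phi(e)-\Phi(e')=\frac14\sum_{f'\in S_{e'}}\big(g_0(f')-g_1(f')\big)^2+\frac12\sum_{j=0}^1\sum_{f\in N_j}g(f)^2.
\end{align}
Thus $\Phi$ is nonincreasing along $J$. Put $\eta=1/(4r^2)$. By (\ref{eq_total}) and $m-1\ge256r^5\ell$, some index $a$ satisfies
\begin{align}\label{eq_quiet}
\Phi(e_a)-\Phi(e_{a+\ell})<\frac{4r}{256r^5}=\frac{\eta^2}4.
\end{align}
Let $J_0$ be the subpath of $J$ with end channels $e_a$ and $e_{a+\ell}$.

Among the $2r$ open intervals $(j\eta,(j+1)\eta)$, $0\le j<2r$, there is one, say $(\theta,\theta+\eta)$, that contains no value of $g$ on $S_{e_a}$. Call a strand over a channel of $J_0$ \emph{low} if $g\le\theta$, and \emph{high} if $g\ge\theta+\eta$. Every strand over $e_a$ is low or high.

Suppose that the same holds over the channel $e$ to the left of an inner node $x$ of $J_0$. By (\ref{eq_drop}) and (\ref{eq_quiet}), no high strand lies in $N_0\cup N_1$, and $|g_0(f')-g_1(f')|<\eta$ for every $f'\in S_{e'}$. So either both switches join $f'$ to high strands of $S_e$, and $f'$ is high, or neither does, and $f'$ is low. By induction, every strand over $J_0$ is low or high. Furthermore, at each inner node $x$ of $J_0$, the high strands form a set $L$ as in Lemma \ref{lem_switch}.

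Let $Z$ be the union, over the inner nodes $x$ of $J_0$, of the components of $G''[R_x]$ incident with a high strand. By Lemma \ref{lem_switch}, $Z$ contains no node of $F$ and is incident with high strands only. In particular, the two copies of a channel over $J_0$ are both high or both low. Since $\theta<1/(2r)$, each $e_{a+j}$, $0\le j\le\ell$, has at most $2r-1$ low strands over it. They come from at most $r-1$ channels.

We now define a layout with positions $0,\dots,\ell$. For $1\le j\le\ell$, position $j$ receives the sets $R_x\setminus Z$ for all $x$ in the component of $F-\{e_{a+j-1},e_{a+j}\}$ between these two channels. All remaining nodes, including $Z$, go to position $0$. Every position holds a terminal, because the $e_i$ are inequivalent and the leaves of $F$ are terminals. A high strand has both ends at position $0$. Thus the only channels between different positions are the $e_{a+j}$ and the low channels over them. These join positions $j$ and $j+1$ modulo $\ell+1$, and there are at most $r$ of them for each $j$. We have found an $(\ell+1)$-ring layout of width at most $r$, a contradiction.
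\end{IEEEproof}

We can now describe the random repair of $F$.

\noindent\textbf{Construction:}
\begin{enumerate}
\item Draw three independent sets $\mP_1,\mP_2,\mP_3$ of possible links. Each contains every $P$ independently with probability $1-\exp(-w(P)/(2r))$. Let $\Gamma$ be the graph obtained from $F$ by adding, for each link in their union, a new edge between its ends.
\item For $e\in F$, let $\mP(e)$ be the set of drawn links whose spans contain $e$. The channels that share the same nonempty set $\mP(e)$ form a \emph{class}. Color the classes with three colors so that $\Gamma$ stays connected when one channel is deleted from each class of any one color.
\item Pick a color uniformly. For each class of that color, let $J$ be the intersection of the spans of the links in its set $\mP(e)$. Take a maximal set of pairwise inequivalent channels of the class that are thin in $J$. If this set is nonempty, delete a uniformly chosen member from $\Gamma$.
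\item Take a Steiner tree of the remaining graph and replace its new edges by their links. Output a Steiner tree of the resulting subgraph of $G$.
\end{enumerate}

To justify step 2), consider a cut of $\Gamma$ whose channels in $F$ form the set $D$. Its other edges are the links lying in an odd number of the sets $\mP(e)$, $e\in D$. So deleting some channels of $F$ keeps $\Gamma$ connected exactly when their sets $\mP(e)$ are linearly independent over $\mathbb F_2$. This condition depends only on their classes.

Now let $D$ consist of channels from distinct classes, and let $\Gamma-D$ have $k$ components. The rank of $D$ is $|D|-k+1$. No cut of $\Gamma$ consists of one or two members of $D$, so $|D|\ge3k/2$ if $k\ge2$. Hence the rank is always at least $|D|/3$. By Edmonds' theorem \cite{Edmonds}, a matroid in which every set $D$ has rank at least $|D|/3$ splits into three independent sets. This gives the coloring.

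\begin{IEEEproof}[Proof of the achievability in part 2) of Theorem \ref{thm_main}]
Let $|A|\le r$ and $A\cap F=\{e\}$. Call a link \emph{tapped} if it uses a channel of $A$. The tapped links have total weight at most $2r-2$. So, with probability at least $\exp(-3)$, none is drawn.

Let $\mQ$ be the set of untapped links whose spans contain $e$. Its weight is at least $2$. Let $J^*$ consist of those $e'\in F$ for which the links of $\mQ$ whose spans miss $e'$ have total weight at most $1/2$. Then $J^*$ contains $e$, and it contains the path from $e$ to each of its channels. Any three of its channels lie in a common span, since $3/2<2$. Hence $J^*$ is a path. A span that contains both end channels of $J^*$ contains $J^*$. Therefore the links whose spans contain $e$ but not $J^*$ have total weight at most $1+(2r-2)$. So $e$ is thin in every subpath of $J^*$ that contains it.

Each $\mP_i$ meets a given set of links of weight at least $1/2$ with probability at least $1-\exp(-1/(4r))\ge1/(5r)$. Suppose that $\mP_1$ meets $\mQ$, and fix $P\in\mP_1\cap\mQ$. Let $e'$ and $e''$ be the first channels of the span of $P$ outside $J^*$, on the two sides of $e$, when they exist. With conditional probability at least $(5r)^{-2}$, the set $\mP_2\cap\mQ$ has a link whose span misses $e'$, and $\mP_3\cap\mQ$ has one whose span misses $e''$. Then $e$ belongs to a class whose path $J$ lies in $J^*$, so $e$ is thin in $J$. These events involve only untapped links. They are thus independent of the event that no tapped link is drawn.

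Given all these events, Lemma \ref{lem_thin} shows that step 3) deletes a channel $e^*$ that is in the class of $e$ and equivalent to $e$, with probability at least $1/(768r^5\ell)$. If $e^*\ne e$, the part of $F$ between them has no terminal. As $\mP(e)=\mP(e^*)$, only $e$ and $e^*$ join this part to the rest of $\Gamma$. So a Steiner tree that avoids $e^*$ also avoids $e$. The output therefore avoids $A$ with probability at least
$$\frac{\exp(-3)}{125r^3\cdot768r^5\ell}.$$

Finally, draw $F$ as in (\ref{eq_pack}). Toss a fair coin to decide whether to keep $F$ or to apply the construction. For any $A$ with $|A|\le r$, Markov's inequality gives
$$\Pr(|A\cap F|\le1)\ge1-\frac rC\ge\frac1{2r}.$$
So the resulting tree avoids $A$ with probability at least $\delta=1/(c\,r^9\ell)$, where $c=10^7$. Lemma \ref{lem_tree} with $\beta=1$ completes the proof.
\end{IEEEproof}

We turn to the converse. Let $X_v$ denote everything that node $v$ holds, sends or receives, and let $X_W=(X_v:v\in W)$. For a function $\phi$ on the directions of the channels, let $\phi^{\rm in}(W)$ be its sum over the directions that enter $W$.

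\begin{lemma}\label{lem_orient}
Consider any code and any ordering $v_1,\dots,v_{|V|}$ of the nodes, and put $X_{<i}=(X_{v_1},\dots,X_{v_{i-1}})$. There is a function $\phi\ge0$ whose values on the two directions of each channel $e$ sum to $H(Y_e)$, such that
$$\phi^{\rm in}(W)\ge I(X_W;X_{<i})$$
for every nonempty $W\subseteq V$ whose first node is $v_i$.
\end{lemma}
\begin{IEEEproof}
Charge each transmission its conditional entropy given the earlier transmissions on the same channel. Let $\phi_0$ be the total charge in each direction. Its two values on $e$ sum to $H(Y_e)$. Let $h_v$ be the entropy of what $v$ holds initially.

Expand $H(X_W)$ by the chain rule, taking the initial variables first and then the transmissions in time order. A transmission sent by a node of $W$ contributes zero. One that enters $W$ contributes at most its charge. Hence
$$H(X_W)\le\sum_{v\in W}h_v+\phi_0^{\rm in}(W).$$
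Put $b_{v_j}=H(X_{v_j}|X_{<j})$ and $z_v=h_v-b_v$. The initial variables are independent and determine $X_V$, so $\sum_vz_v=0$. If $v_i$ is the first node of $W$, then dropping conditions gives $\sum_{v\in W}b_v\le H(X_W|X_{<i})$. Therefore
\begin{align}\label{eq_gale}
\phi_0^{\rm in}(W)+\sum_{v\in W}z_v\ge I(X_W;X_{<i})\ge0.
\end{align}
By Gale's theorem \cite{Gale}, if $\sum_vz_v=0$ and the left side of (\ref{eq_gale}) is nonnegative for all $W$, there is a flow $0\le\psi\le\phi_0$ with net outflow $z_v$ at each $v$. Obtain $\phi$ from $\phi_0$ by moving the amount $\psi$ from each direction to the opposite one. Then $\phi^{\rm in}(W)$ equals the left side of (\ref{eq_gale}).
\end{IEEEproof}

\begin{lemma}\label{lem_ring}
For any code, any ring layout and any gap $j$,
$$H(Y_{A_j})\ge\sum_{i\ne j}H(M|Y_{A_i}).$$
\end{lemma}
\begin{IEEEproof}
Merge the nodes at each position, and relay each transmission along the route of its channel. This gives a code on the cycle in which gap $i$ carries $Y_{A_i}$ and every node learns $M$. Order the positions along the path obtained by removing gap $j$. If gap $i$ joins a position $v$ to its predecessor, both of them know $(M,Y_{A_i})$. So Lemma \ref{lem_orient} gives $\phi^{\rm in}(\{v\})\ge H(M,Y_{A_i})$. Summing over all positions except the first, we obtain
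$$\sum_iH(Y_{A_i})\ge\sum_{i\ne j}H(M,Y_{A_i}),$$
which is the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the converse in Theorem \ref{thm_main}]
For $|A|\le r$, security implies
\begin{align}\label{eq_key}
H(Y_A)=H(Y_A|M)\le\min\{H(K),\,|A|\,n\log q\}.
\end{align}
For an $\ell$-ring layout of width at most $r$, Lemma \ref{lem_ring} gives $H(Y_{A_j})\ge(\ell-1)H(M)$. With (\ref{eq_key}), this proves the converse in part 2).

For part 1) we follow \cite{CY}. Let $B$ be a minimum cut, and take the $2$-ring layout with $A_1=B$ and $A_2=\emptyset$. Lemma \ref{lem_ring} gives $H(M|Y_B)=0$. By Han's inequality \cite{Han}, some $A\subseteq B$ of size $r$ has $H(Y_A)\ge(r/C)H(Y_B)$. Thus
$$H(M)+H(Y_A)=H(M,Y_A)\le H(Y_B)\le\frac CrH(Y_A).$$
By (\ref{eq_key}), $\rho^*\ge r/(C-r)$ and $\w^*\le C-r$. These two bounds hold for all $r<C$.
\end{IEEEproof}

\begin{rem}
Intuitively, each gap of a ring needs its own share of the message, which reaches all sinks without crossing that gap. Lemma \ref{lem_ring} shows that coding cannot merge these shares. For example, let $r=2$, and let every node be a terminal in a prism or a wheel with $2N$ nodes. Both have $C=3$. The prism has $\ell\ge N$, so $\rho^*=\Theta(N)$ and $\w^*=\Theta(1/N)$. In a layout of the wheel of width $2$, at most four spokes leave the position of the hub. Hence $\ell\le5$, and both quantities are $\Theta(1)$.
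\end{rem}

Theorem \ref{thm_main} also shows that nonlinear coding, interaction and keys at other nodes together improve on forwarding codes by a factor of at most $O(r^{10})$, whatever the network.

\subsection{Single Wiretapped Channel Case}

A \emph{fractional orientation} splits the unit capacity of each channel between its two directions. Its value is the least capacity entering a set of nodes that contains a sink but not $s$. The largest value $\chi$ is the multicast capacity without secrecy, and it is computable by linear programming \cite{LLL06}. Directing the tree in (\ref{eq_pack}) away from $s$ shows that $\chi\ge1/\beta_0>1$.

Call a pair $(\w,r_K)$ of nonnegative numbers \emph{achievable} if, for every $\epsilon>0$, some secure code has information rate at least $\w-\epsilon$ and key rate at most $r_K+\epsilon$.

\begin{thm}\label{thm_one}
Let $r=1$ and $C\ge2$. The pair $(\w,r_K)$ is achievable if and only if
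$$\w\le(\chi-1)\min\{1,r_K\}.$$
In particular, $\w^*=\chi-1$ and $\rho^*=1/(\chi-1)$. Linear codes with the key generated at the source suffice.
\end{thm}
\begin{IEEEproof}
For achievability, take an optimal fractional orientation with rational entries and common denominator $m$. Multiply it by $m$ and unroll it over $L+|V|$ time steps, with memory at every node. The result is an acyclic network with $Lm\chi$ edge-disjoint paths to each sink. Each channel of $G$ corresponds to at most $r'=(L+|V|)m$ of its edges. Over a large extension field, the code of \cite{CY} with security-level $r'$ carries $Lm\chi-r'$ message symbols and uses $r'$ key symbols. Letting $L\to\infty$ gives the pair $(\chi-1,1)$. Leaving the network idle for part of the time gives $(\lambda(\chi-1),\lambda)$ for all $0\le\lambda\le1$.

For the converse, order the nodes so that $v_1=s$ and each later $v_i$ is joined to an earlier node by a channel $e_i$. Take $\phi$ from Lemma \ref{lem_orient}, and let $h=\max_eH(Y_e)$. For each $i\ge2$, add $h-H(Y_{e_i})$ to the direction of $e_i$ that enters $v_i$. Call the result $\phi_1$. The $e_i$ are distinct, so every channel has total at most $h$.

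Let $W$ contain a sink but not $s$, and let $v_i$ be its first node. Then $e_i$ enters $W$, and each of $X_W$ and $X_{<i}$ determines $(M,Y_{e_i})$. Hence
\begin{align}\label{eq_top}
\phi_1^{\rm in}(W)\ge H(M,Y_{e_i})+h-H(Y_{e_i})=H(M|Y_{e_i})+h.
\end{align}
By security, the right side equals $H(M)+h$. The definition of $\chi$ now gives $\chi h\ge H(M)+h$. Finally, $h\le\min\{H(K),n\log q\}$ by (\ref{eq_key}).
\end{IEEEproof}

\subsection{Worst Case}

Lemma \ref{lem_ring} is also sharp for larger $r$.

\begin{thm}\label{thm_worst}
Let $C$ be even and $1\le r<C$. Among all networks with $\tau$ sinks and minimum cut $C$, the smallest secrecy capacity is
$$\max\left\{\frac{(\tau+1)C}{2\tau}-r,\ \frac{C-r}\tau\right\}.$$
The first term gives the maximum for $r\le C/2$, and the second for $r\ge C/2$.
\end{thm}
\begin{IEEEproof}
When the first term is positive, Lemma \ref{lem_tree} achieves it with $\beta=\beta_0$ and $\delta=1-r\beta_0$. To achieve the second, apply the code of \cite{CY} along $C$ edge-disjoint paths to each sink in turn, with independent keys. The first term minus the second equals $(\tau-1)(C/2-r)/\tau$.

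For the converse, arrange the $\tau+1$ terminals on a cycle, with $m=C/2$ parallel channels in each gap. If $r<m$, then $H(M|Y_{A_i})\ge H(M)-(m-r)n\log q$ for every gap. Lemma \ref{lem_ring} gives $m\ge\tau(\w-m+r)$, which is the first term. If $r\ge m$, route $r-m$ channels of gap $j$ the other way around the cycle. Then $|A_j|=C-r$, and $|A_i|=r$ for $i\ne j$. Lemma \ref{lem_ring} gives $C-r\ge\tau\w$.
\end{IEEEproof}

\subsection{Imperfect Security Case}

As in \cite{CY,GLF}, we may allow a controlled leakage. Replace the security condition by $I(M;Y_A)\le\mu n\log q$ for all $|A|\le r$.

\begin{thm}
If $C/2\le r<C$, every code with leakage at most $\mu$ satisfies
$$(\ell-1)(\w-\mu)\le\min\{r,\,r_K+\mu\}.$$
If $r=1<C$ and $0\le\mu\le1$, the pair $(\w,r_K)$ is achievable if and only if
$$\w\le\mu+(\chi-1)\min\{1,\,r_K+\mu\}.$$
\end{thm}
\begin{IEEEproof}
For achievability, put $\lambda=\min\{1,r_K+\mu\}$. Take the codes of Theorem \ref{thm_one} for the pair $(\lambda(\chi-1),\lambda)$. Replace some key symbols by an additional message $M'$, whose rate is at most $\mu$ and tends to $\mu$. The leakage is $I(M,M';Y_A)=I(M';Y_A|M)\le H(M')$, and the key rate tends to $\lambda-\mu\le r_K$.

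For the converses, every $A$ with $|A|\le r$ satisfies $H(M|Y_A)\ge H(M)-\mu n\log q$ and $H(Y_A)\le H(K)+\mu n\log q$. Substitute these bounds, together with $H(Y_A)\le|A|n\log q$, in Lemma \ref{lem_ring} and in the argument following (\ref{eq_top}).
\end{IEEEproof}

\section{Conclusion}

For undirected unit-capacity networks, we have determined the optimal key ratio and the secrecy capacity exactly when $r=1$, and up to a factor polynomial in $r$ in general. Up to this factor, they depend only on $r$ and $C$ when $r<C/2$, and only on the ring number when $C/2\le r<C$. We have not optimized the exponent $9$. Some dependence on $r$ is necessary, since two nodes joined by $r+1$ channels have $\ell=2$ and $\rho^*=r$. The best exponent, the exact region for $r\ge2$, and the case of unequal capacities are left open.

\end{document}
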